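# A Sharp Reverse Two-Moment Inequality for the Rényi Entropy of Radial Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reeves bounded the Rényi entropy of order $0<r<1$ of a random vector by two moments of its norm, and evaluated the gap for lognormal and Gaussian distributions. This paper finds the largest possible gap, with the two moments chosen optimally, over all radial densities that have finite Rényi entropy and are log-concave in the logarithm of the radius. The answer is explicit and does not depend on the dimension. It decreases from one nat to $\frac12\log(\pi e/6)$ as $r$ increases, and it is attained only by a power law on a shell. It is also the best dimension-free constant for spherically symmetric log-concave vectors. The proof combines a mountain pass argument with an analysis of stationary log-concave densities on the line.

## I. Introduction

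Moment constraints give upper bounds on entropy, and for Rényi entropy the sharp bounds under one constraint are well understood [1]. Reeves [2] showed that a second moment can improve them substantially. The underlying integral inequality is of Carlson–Levin type [3], [4]. For lognormal variables, and for standard Gaussian vectors of growing dimension, the gap of the best one-moment bound is unbounded while that of the best two-moment bound stays bounded. We ask whether these examples are special, and which distribution is the worst.

Lower bounds on entropy require a shape constraint. Under log-concavity, the covariance determines the Shannon entropy up to an error linear in the dimension $n$ [5], [6]. On the line, the sharp error is $\frac12\log(\pi e/6)$ for symmetric densities, by Madiman, Nayar, and Tkocz [7], and $\frac12\log(2\pi/e)$ in general, by Melbourne, Nayar, and Roberto [8]. Rényi versions appear in [7]–[9], and a recent preprint [10] gives the sharp error $\frac n2\log(2\pi/e)$ on $\mathbb R^n$.

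In these results the orders of the moments are fixed. Here they are optimized for each distribution, so the problem is of max-min type and the inner minimization need not be convex.

### A. Overview of results

Throughout, $0<r<1$ and
$$\epsilon=\frac{1-r}{r},\qquad \beta=\frac1\epsilon,\qquad \alpha=1+\epsilon=\frac1r .$$
Let $X$ have density $f$ with support $S\subseteq\mathbb R^n$, and let $h_r(X)=\frac1{1-r}\log\int f^r$. For $p<\epsilon<q$ and $\lambda=(q-\epsilon)/(q-p)$, the inequality of [2] is
$$h_r(X)\le \log\big(\omega(S)\psi_r(p,q)\big)+\beta\lambda\log\mathbb E\|X\|^{np}+\beta(1-\lambda)\log\mathbb E\|X\|^{nq}. \tag{1}$$
Here $\omega(S)$ is the volume of the part of the unit ball in the cone generated by $S$, and
$$\psi_r(p,q)=\frac{\mathrm B(\beta\lambda,\beta(1-\lambda))}{(q-p)\,\lambda^{\beta\lambda}(1-\lambda)^{\beta(1-\lambda)}} .$$
Let $\Delta_r(X;p,q)$ be the gap in (1), and let $\Delta_r(X)$ be its infimum over $p<\epsilon<q$. Negative $p$ is allowed.

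Let $\mathcal C_n$ be the class of densities that equal $f_0(\|x\|)$ on a cone and vanish elsewhere, with $t\mapsto f_0(e^t)$ log-concave. It contains every spherically symmetric log-concave density, since $f_0$ is then nonincreasing and log-concave. It also contains the lognormal, gamma, Pareto, and spherical Student densities.

Our main result (Proposition 7) is that every $X$ with density in $\mathcal C_n$ and $h_r(X)<\infty$ satisfies
$$\Delta_r(X)\le\Delta_r^*:=\min_{x>0}\ \log\left[\frac{\mathrm B(\beta/2,1/2)}{2x}\left(\frac{\sinh x}{x}\right)^{\beta}\right]. \tag{2}$$
This bound has the following properties.

- *Uniformity:* The constant is less than one nat for every order and dimension. It tends to $\frac12\log(\pi e/6)\approx0.176$ as $r\to1$.
- *Sharpness:* Equality holds exactly when $f$ is proportional to $\|x\|^{-n/r}$ on a shell. Spherically symmetric log-concave vectors approach equality as $n\to\infty$.
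- *Interpretation:* Among all log-concave densities on the line, symmetric or not, the uniform density is the farthest in Rényi divergence of order $1/r$ from the generalized logistic densities associated with (1).

Section II reduces the problem to the line, Section III studies stationary densities, and Section IV proves the entropy bounds. The only numerical step is a table of two explicit functions in Appendix C.

## II. The Gap as a Functional on the Line

### A. Reduction

Put $a=\epsilon-p$, $b=q-\epsilon$, and $c=a+b$, so that $a=(1-\lambda)c$ and $b=\lambda c$. For a log-concave density $g$ on $\mathbb R$, let $M(s)=\int g^\alpha e^{st}\,dt$. When $M(-a)$ and $M(b)$ are finite, define
$$W(t)=\frac{\lambda e^{-at}}{M(-a)}+\frac{(1-\lambda)e^{bt}}{M(b)},\qquad w=W^{-\beta},\qquad \bar w=\frac{w}{\int w}.$$
The beta integral gives
$$\log\int w=\log\psi_r(p,q)+\beta\lambda\log M(-a)+\beta(1-\lambda)\log M(b). \tag{3}$$
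The function $M$ is finite on an open interval containing zero. For fixed $\lambda$, the right side of (3) is strictly convex in $c$ and tends to infinity at both ends of its domain. Let $\Phi(g,\lambda)$ be its minimum. From now on, $c$ is the unique minimizer. Increasing affine changes of $t$ preserve $\Phi$, and reflection exchanges $\lambda$ with $1-\lambda$.

**Proposition 1.** *Let $X$ have density $f\in\mathcal C_n$ with $h_r(X)<\infty$, and let $g$ be the log-concave density proportional to $e^tf_0^r(e^{t/n})$. Then $\Delta_r(X)=\inf_\lambda\Phi(g,\lambda)$.*

*Proof.* Polar coordinates with $t=n\log\|x\|$ give
$$\mathbb E\|X\|^{np}=\omega(S)^{-\epsilon}\Big(\int f^r\Big)^{\alpha}M(p-\epsilon).$$
Since $\alpha\beta=1/(1-r)$, the gap in (1) equals the right side of (3). ∎

Since $\int g^\alpha W=1$, the quantity (3) is the Rényi divergence $D_\alpha(g\|\bar w)$. This is an instance of the known expression of such gaps through escort densities; see, e.g., [11].

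**Proposition 2.** *If $g$ is uniform, then $\inf_\lambda\Phi(g,\lambda)=\Phi(g,\frac12)=\Delta_r^*$. The constant $\Delta_r^*$ is strictly decreasing in $r$, with limits $1$ at $r=0$ and $\frac12\log(\pi e/6)$ at $r=1$.*

The proof is given in Appendix B.

### B. Derivatives

Write $Z=g^\epsilon W=P+Q$, where $P$ and $Q$ come from the two terms of $W$. Let $\rho=Z-1$ and $\xi=-w'/w$. Then $w=gZ^{-\beta}$ on the support of $g$, and
$$\int gP=\lambda,\quad \int gQ=1-\lambda,\quad \int gZ\xi=0,\quad\int gZ\,t\xi=1. \tag{4}$$
The last identity expresses the optimality of $c$. Since $\int\bar w\xi=0$ and $\int \bar w\,t\xi=1$,
$$\chi:=\bar w-gZ\quad\text{is orthogonal to } 1,\ \xi,\ t\xi. \tag{5}$$

The expression $\log\int W^{-\beta}+\beta\log\int g^\alpha W$ is stationary in the two coefficients of $W$. With these coefficients and $c$ fixed, increasing $\lambda$ by $\delta$ multiplies $W$ by $e^{c\delta t}$. Hence
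$$\partial_\lambda\Phi=-\beta c\int t\chi . \tag{6}$$

A *move* is a triple $(\nu,\eta,\theta)$, where $\nu\ge0$, $\eta$ is a concave Lipschitz function, and $\theta\in\mathbb R$. For small $\delta\geq0$, it replaces $g$ by the log-concave density proportional to $g^{1-\delta\nu}e^{\delta\eta}$, and $\lambda$ by $\lambda+\delta\theta$. By the envelope theorem, the derivative of $\Phi$ at $\delta=0$ is
$$(1+\beta)\int g\rho\,(\eta-\nu\log g)+\theta\,\partial_\lambda\Phi. \tag{7}$$

Log-concave functions that converge almost everywhere to a nonzero integrable function are eventually dominated by some $Ce^{-|t|/C}$. Applied to $g^\alpha e^{st}$, this fact and strict convexity show that $c$, $\Phi$, and (7) are continuous in $(g,\lambda)$ for the $L^1$ topology.

We will often use a standard fact about sign changes [12]. If a function has sign pattern $(+,-,+)$ and is orthogonal to $1$ and to a strictly increasing function $y$, then its integral against every convex function of $y$ is nonnegative.

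## III. Stationary Densities

Call $g$ *stationary for $\lambda$* if (7) is nonpositive for every move with $\theta=0$.

### A. Structure

Write $g=e^{-V}$ on the interior $I$ of its support, and let $\Sigma\subseteq I$ be the support of the measure $V''$. The components of $I\setminus\Sigma$ are called *pieces*. On a piece with $V'=\sigma$,
$$P\propto e^{-a't},\qquad Q\propto e^{b't},\qquad a'=a+\epsilon\sigma,\qquad b'=b-\epsilon\sigma .$$

**Proposition 3.** *Let $g$ be stationary for $\lambda$.*

1. *We have $\rho=0$ almost everywhere on $\Sigma$. On each piece $J$,*
$$\int_Jg\rho=\int_Jtg\rho=0. \tag{8}$$
*Moreover, $a',b'>0$, and $\rho>0$ at the finite endpoints of $J$.*
2. *Each finite endpoint of $I$ is an endpoint of a piece, and $\rho=\epsilon$ there.*
3. *An endpoint of a piece that lies in $I$ is shared with a second piece, and $\rho\le\epsilon/(2+\epsilon)$ there.*

*Proof.* The first part follows the characterization of log-concave projections in [13]. Let $H(u)=\int g\rho\,(t-u)_+\,dt$, so that $H''=g\rho$. The moves $\eta=\pm t$ and $\eta=-(t-u)_+$ give $\int tg\rho=0$ and $H\ge0$. The move $\nu=1$ gives
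$$0\ge\int g\rho V=\int_I H\,dV'.$$
Thus $H=H'=0$ on $\Sigma$, and the same holds at the ends of $I$. This gives (8). At nonisolated points of $\Sigma$ we also have $H''=0$.

On a piece, $\rho$ is strictly convex, so (8) forces the pattern $(+,-,+)$. This completes part 1. It also shows that an endpoint in $I$ is an isolated zero of $H$, and hence is shared by two pieces.

For part 2, let $\kappa=g(1-\beta\rho)$. Then $\int\kappa=1$ and
$$\kappa'=(1+\beta)V'g\rho-gZ\xi .$$
By part 1 and (4), $\int_I(\kappa u)'=0$ for every affine function $u$. Hence $\kappa\to0$ at each finite end of $I$. If $\Sigma$ accumulated there, so would the zeros of $\rho$, and $\kappa$ would tend to $w>0$. The end therefore belongs to a piece, where $g>0$, and so $\beta\rho=1$.

For part 3, write $\partial=d/dt$. On a piece, the function
$$A=(\partial+\sigma)H_2,\qquad H_2=(\partial+\sigma+a')(\partial+\sigma-b')H,$$
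is affine, because the product of the three operators annihilates $H''$. On an unbounded piece, $A=0$ by decay. On a bounded piece, $H_2$ has an interior zero by Rolle's theorem and equals $H''>0$ at both ends. Thus $(e^{\sigma t}H_2)'=e^{\sigma t}A$ is negative at some point and positive at a later one. In both cases,
$$\frac Ag=\rho'+(2\sigma+a'-b')\rho\quad\begin{cases}\le0&\text{at a left endpoint,}\\ \ge0&\text{at a right endpoint.}\end{cases} \tag{9}$$
Suppose $\sigma$ jumps by $j>0$ at a shared endpoint. Then $\rho'$ jumps by $-\epsilon(1+\rho)j$, and $2\sigma+a'-b'$ jumps by $2\alpha j$. By (9), $2\alpha\rho\le\epsilon(1+\rho)$, which is the stated bound. ∎

For a piece $J$, let $J^+$ be its union with any adjacent half-line outside $I$, and put
$$R_J=\frac{\int_{J^+}w}{\int_Jg}.$$

**Proposition 4.** *If $g$ is stationary for $\lambda$ and is not log-affine on its support, then $\Phi(g,\lambda)<\Delta_r^*$.*

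*Proof.* By Proposition 3,
$$e^{\Phi}=\int w=\int_\Sigma g+\sum_JR_J\int_Jg .$$
Every piece has an endpoint in $I$. Appendix C shows that $R_J<e^{\Delta_r^*}$ for every such piece. ∎

### B. Log-affine densities

**Proposition 5.** *Let $g\propto e^{-\sigma t}$ on an interval be stationary for $\lambda$.*

1. *If $\sigma=0$, then $\lambda=\frac12$. Otherwise, $\partial_\lambda\Phi$ is nonzero and has the sign of $\sigma$.*
2. *Along any sequence of such pairs with $\sigma>0$ and $\lambda\to0$, we have $\Phi\to0$.*

*Proof.* By reflection, assume $\sigma\ge0$. Extend $g$ and $Z$ to $\mathbb R$ by their formulas where needed, so that $w=gZ^{-\beta}$ everywhere. Let $\bar t$ be the mean of the original density.

*Bounded support.* Let $J_\ell$ be the sublevel interval of $Z$ of length $2\ell$, and let $Z_\ell$ be its level. Proposition 3 gives $I=J_{\ell_1}$ with $Z_{\ell_1}=\alpha$. Set
$$N(\ell)=\int_{J_\ell}(t-\bar t)g,\qquad B(\ell)=\frac{N(\ell)}{\int_{J_\ell}g}.$$
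Then $N(\ell_1)=0$, and (8) gives $\int_0^{\ell_1}N\,dZ_\ell=0$. Hence $B$ has a second zero $\ell_0<\ell_1$. With $\phi(x)=(x\coth x)'$, formula (11) of Appendix A gives
$$B'(\ell)=\frac1c\int_{b'}^{a'}\phi(z\ell)\,dz-\phi(\sigma\ell).$$
This must vanish somewhere. If $\sigma=0$, it follows that $a=b$. If $\sigma>0$, it follows that $a'>b'$.

In the second case, the first term is an average over a probability distribution of $z$, with the missing mass placed at zero. By Lemma 9 and Jensen's inequality, $B'(\ell)\le0$ implies $B'(\ell')<0$ for all $\ell'>\ell$. Thus $N$ has pattern $(-,+,-)$, with zeros $\ell_0$ and $\ell_1$. Consequently,
$$\int(t-\bar t)w=\beta\int_0^{\ell_1}N\big(Z_\ell^{-\beta-1}-Z_{\ell_0}^{-\beta-1}\big)dZ_\ell+\beta\int_{\ell_1}^\infty NZ_\ell^{-\beta-1}dZ_\ell<0 .$$
Since $\int_I tgZ=\bar t$, equation (6) gives $\partial_\lambda\Phi>0$.

*Support $(0,\infty)$.* A nonzero combination of $1,t,\xi,t\xi$ has at most three zeros, counted with multiplicity. Indeed, its product with $W$ lies in the span of $e^{-at},te^{-at},e^{bt},te^{bt}$. A nonzero combination of $1,\xi,t\xi$ is monotone or has the same sign at $\pm\infty$, so it has at most two zeros.

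By (5), $\chi$ therefore has at least three sign changes. It is positive on $t<0$, and $Z$ is convex on $t>0$, so its pattern is $(+,-,+,-)$. Choose $F=t-\gamma_0-\gamma_1\xi-\gamma_2t\xi$ to vanish at the three changes. Since $\xi(-\infty)<0<\xi(\infty)$, the ratio $F(t)/t$ has a positive limit at one end at least. Thus $F$ has pattern $(-,+,-,+)$, and $\int t\chi=\int F\chi<0$.

*Small $\lambda$.* Normalize so that $I=(0,L)$ and $\bar t=1$, where $2<L\le\infty$. By (4) and (8), the barycenter of $gQ$ lies in $[1,1/(1-\lambda)]$. Since $gQ$ is the exponential tilt of $g$ by $b'$, it follows that $b'\to0$ and $Q(0)\to1$.

Now $Z(0)=\alpha$ gives $P(0)\to\epsilon$, and $\int gP\to0$ gives $a'\to\infty$. If $L$ were bounded along a subsequence, then $Z(L)\to1$, contradicting $Z(L)=\alpha$. Hence $L\to\infty$, $\sigma\to1$, and $g(0)\to1$. Finally,
$$1\le\int w\le\frac{g(0)P(0)^{-\beta}}{\beta a'-\sigma}+\frac{g(0)Q(0)^{-\beta}}{\sigma}\longrightarrow1. \qquad ∎$$

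## IV. Rényi Entropy Bounds

The next proof uses the mountain pass principle [14]. It does not require the best $\lambda$ to be unique.

**Proposition 6.** *Every log-concave density $g$ on $\mathbb R$ satisfies $\inf_\lambda\Phi(g,\lambda)\le\Delta_r^*$, with equality if and only if $g$ is uniform.*

*Proof.* By Proposition 5, choose $\lambda_0<\frac12$ so that every log-affine density with $\sigma>0$ that is stationary for $\lambda_0$ has $\Phi<\Delta_r^*$. The set $\mathcal L$ of log-concave densities with mean zero and variance one is compact in $L^1$. Let
$$\mathcal X=\mathcal L\times[\lambda_0,1-\lambda_0].$$
Call a move *admissible* at a point of $\mathcal X$ unless $\lambda=\lambda_0$ and $\theta>0$, or $\lambda=1-\lambda_0$ and $\theta<0$. By Propositions 4 and 5, every point with $\Phi\ge\Delta_r^*$ has an admissible move with positive derivative, except possibly $x_*=(\text{uniform},\frac12)$.

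Let $\mathcal K\subseteq\{\Phi\ge\Delta_r^*\}$ be compact with $x_*\notin\mathcal K$. Each such move stays admissible, with positive derivative, on a neighborhood of its point. Moves form a convex cone and (7) is linear in the move. A finite partition of unity therefore gives a continuous field of admissible moves on $\mathcal X$ whose derivative is positive on $\mathcal K$.

Take a small uniform step along this field and restore the mean and variance. The result is a continuous map $T:\mathcal X\to\mathcal L\times(0,1)$ with $\Phi\circ T>\Phi$ on $\mathcal K$. It moves neither face of $\mathcal X$ inward. Hence the image of a path joining the two faces contains a path in $\mathcal X$ joining them.

Let $\Phi_*$ be the supremum, over such paths, of the minimum of $\Phi$ along the path. Suppose that $\Phi_*>\Delta_r^*$, and take $\mathcal K=\{\Phi\ge\Phi_*\}$. By compactness, $\Phi\circ T>\Phi_*$ on $\{\Phi\ge\Phi_*-\delta\}$ for some $\delta>0$. Applying $T$ to a nearly optimal path gives a contradiction. Thus $\Phi_*\le\Delta_r^*$.

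Now suppose that a nonuniform $g\in\mathcal L$ has $\inf_\lambda\Phi(g,\lambda)\ge\Delta_r^*$. Taking $\mathcal K$ to be the path $\{g\}\times[\lambda_0,1-\lambda_0]$ gives $\Phi_*>\Delta_r^*$, which is impossible. The uniform case is Proposition 2. ∎

**Proposition 7.** *Let $0<r<1$, and let $X$ have a density in $\mathcal C_n$ with $h_r(X)<\infty$. Then*
$$\Delta_r(X)\le\Delta_r^*<1.$$
*The first inequality is an equality if and only if $f_0(y)\propto y^{-n/r}\mathbf 1_{[y_0,y_1]}(y)$ almost everywhere, for some $0<y_0<y_1<\infty$.*

*Proof.* Combine Propositions 1, 2, and 6. The stated profiles are exactly those for which $g$ is uniform. ∎

### A. Some consequences

The reduction does not use $\int f=1$, so it also gives a sharp reverse Carlson–Levin inequality. If $f\geq0$ on $\mathbb R_+$, $f(e^t)$ is log-concave, and $0<\|f\|_r<\infty$, then
$$\inf_{p<\epsilon<q}\ \psi_r(p,q)^\epsilon\Big(\int x^pf\Big)^\lambda\Big(\int x^qf\Big)^{1-\lambda}\le e^{\epsilon\Delta_r^*}\|f\|_r .$$
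For $r=\frac12$ the constant is approximately $1.422$.

Relative entropy is at most $D_\alpha$. Letting $r\to1$ shows that, for every log-concave $g$, the infimum of $D(g\|\bar w)$ over the generalized logistic densities
$$\bar w\propto(A_1e^{-at}+A_2e^{bt})^{-\beta},\qquad A_1,A_2,a,b,\beta>0,$$
is at most $\frac12\log(\pi e/6)$. For Gaussian approximation, this constant holds under symmetry [7] and fails without it [8].

The radial assumption in Proposition 7 cannot be dropped for $n\ge2$. A volume-preserving stretch of a Gaussian fixes $h_r$. By Hölder's inequality, the moment terms in (1) sum to at least $\beta\log\mathbb E\|X\|^{n\epsilon}$, and this tends to infinity with the stretch. Comparing the resulting gap with that of the spherical average of $f$, whose moments are the same and whose Rényi entropy tends to infinity, shows that the gap is unbounded.

### B. Example with log-concave vectors

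**Proposition 8.** *The supremum of $\Delta_r(X)$ over all $n$ and all spherically symmetric log-concave $X$ in $\mathbb R^n$ is $\Delta_r^*$.*

*Proof.* Take
$$f(x)\propto\exp\big(-\tfrac nr(\|x\|-1)_+\big)\mathbf 1\{\|x\|\le e^{L/n}\}.$$
Then $g\ge k/L$ on $[0,L]$, where $k=\frac L{L+1}\exp(L+n-ne^{L/n})$. By (3) and Proposition 2,
$$\Delta_r(X)\ge\Delta_r^*+(1+\beta)\log k.$$
Let $n\to\infty$ and then $L\to\infty$. The upper bound is Proposition 7. ∎

## V. Conclusion

The bounded gaps observed in [2] hold throughout $\mathcal C_n$. Two suitably chosen moments determine any finite Rényi entropy of order below one to within a nat, and the worst case is a power law on a shell. We have not determined the smaller supremum over spherically symmetric log-concave vectors in a fixed dimension.

## Appendix A: Properties of $x\coth x$

Let $C(x)=x\coth x$ and $\phi=C'$. Then $\phi$ increases from $0$ to $1$ on $[0,\infty)$.

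**Lemma 9.** *The function $s\mapsto\log\phi'(e^s)$ is strictly concave. Consequently, for $\ell'>\ell>0$, $\phi(z\ell')$ is a strictly concave increasing function of $\phi(z\ell)$ on $z\geq0$.*

*Proof.* Let $j_k\in(k\pi,(k+\frac12)\pi)$ be the positive roots of $\tan x=x$. The classical product formulas give
$$\phi'(x)=\frac{2(x\cosh x-\sinh x)}{\sinh^3x}=\frac23\prod_{k\ge1}\frac{1+x^2/j_k^2}{(1+x^2/k^2\pi^2)^3}.$$
The second derivative of $\log(1+x^2/j^2)$ in $\log x$ is $4x^2j^2/(x^2+j^2)^2$. Since $k^2\pi^2<j_k^2<3k^2\pi^2$, each factor is strictly log-concave in $\log x$. It follows that $\phi'(z\ell')/\phi'(z\ell)$ decreases in $z$, which is the second claim. ∎

Consider the sublevel interval of length $2\ell$ of a function $A_1e^{-at}+A_2e^{bt}$ with positive parameters. Let $m(\ell)$ be its center and $e^{\Lambda(\ell)}$ its level. Equating the two end values gives, up to additive constants,
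$$m=\frac1c\log\frac{\sinh a\ell}{\sinh b\ell},\qquad \Lambda=\log\sinh c\ell-\frac ac\log\sinh a\ell-\frac bc\log\sinh b\ell. \tag{10}$$
Its barycenter under the weight $e^{-\sigma t}$ is $m-(C(\sigma\ell)-1)/\sigma$, interpreted as $m$ when $\sigma=0$. The derivative of the barycenter is
$$\frac1c\int_b^a\phi(z\ell)\,dz-\phi(\sigma\ell). \tag{11}$$

## Appendix B: Proof of Proposition 2

### A. The constant

Take $g$ uniform on $[-x,x]$ and $W\propto\cosh t$. Optimizing the scale gives $\Phi(g,\frac12)=\Delta_r^*$. The minimizer in (2) solves $x\coth x=\alpha$. As $\beta\to0$, we have $x\sim1/\beta$ and $\mathrm B(\beta/2,1/2)\sim2/\beta$. As $\beta\to\infty$, they are asymptotic to $\sqrt{3/\beta}$ and $\sqrt{2\pi/\beta}$. The two limits follow.

At the minimizer, $Z=x\cosh t/\sinh x$. The even function $\chi$ has pattern $(+,-,+)$ on $t>0$ and is orthogonal to $1$ and $t\tanh t$. Also, $\log\cosh t$ is a convex function of $t\tanh t$, because the ratio of their derivatives is $(1+2t/\sinh2t)^{-1}$. Therefore
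$$\frac{d\Delta_r^*}{d\beta}=-\int\bar w\log Z\le-\int gZ\log Z<0 .$$

### B. Optimality of $\lambda=\frac12$

By symmetry and (6), it suffices to prove $\int t\chi>0$ when $\lambda<\frac12$. Rescale so that $a+b=1$, with $a>b$. By (4), $Z=\alpha$ at both ends of the support. The support is thus a sublevel interval $J_{\ell_1}$ of $W$.

Both $\bar w$ and $\beta g(\alpha-Z)$ are mixtures of uniform densities on the intervals $J_\ell$. Hence so is
$$g+r\chi=r\bar w+(1-r)\beta g(\alpha-Z).$$
Let $\mathbb E$ refer to its mixing law, which is nondegenerate. The averages of $t$ and $t\xi/\beta$ over $J_\ell$ are $m(\ell)$ and
$$v(\ell)=\frac1\ell\int_0^\ell s\Lambda'(s)\,ds.$$
By (5), $\mathbb Ev(\ell)=v(\ell_1)$, and we must show that $\mathbb Em(\ell)>m(\ell_1)$. By Jensen's inequality, it is enough that $v'>0$ and that $m'/v'$ be strictly increasing.

From (10),
$$\ell^2m'=\ell\,[C(a\ell)-C(b\ell)],\qquad(\ell^2v')'=\ell\,[\phi(\ell)-a^2\phi(a\ell)-b^2\phi(b\ell)],$$
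so $m',v'>0$. Let $G_k=\ell^2(m'-kv')$. Then $G_k(0)=0$ and
$$G_k'(\ell)=\ell^2\int_0^1\phi'(z\ell)\,u_k(z)\,dz,\qquad u_k(z)=\begin{cases}2(a-b)-2kab,&z<b,\\ 2a-z-k(1-a^2),&b<z<a,\\ -k,&z>a.\end{cases}$$
For $0<k\le k_*:=(a-b)/(ab)$, there is a $z_0>0$ with $u_k\geq0$ on its left and $u_k\le0$ on its right. By Lemma 9, $G_k'(\ell)/(\ell^2\phi'(z_0\ell))$ is strictly increasing. Thus, if $G_k(\ell)\ge0$ for some $\ell>0$, then $G_k$ is strictly increasing from that point on.

The formulas for $m'$ and $v'$ give
$$\lim_{\ell\to\infty}G_{k_*}(\ell)=k_*\int_0^\infty s(\phi(s)-1)\,ds<0.$$
Hence $m'/v'<k_*$ everywhere. For any $\ell$ we may now take $k=m'(\ell)/v'(\ell)$, which shows that the ratio is larger at every later point. ∎

## Appendix C: Bounds for a Single Piece

We prove that $R_J<e^{\Delta_r^*}$ when $g$ is stationary and $J$ has an endpoint in $I$. By reflection and translation, let $J=(0,L)$ with $0\in I$. Define
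$$\Upsilon(y)=\frac{(1+\epsilon y)^{-\beta}}{1-y},\qquad0\le y<1 .$$
This function is increasing in both $y$ and $\epsilon$.

### A. Unbounded pieces

On a half-line $(t_\sigma,\infty)$, condition (8) is equivalent to
$$P(t_\sigma)=\frac{b'(\sigma+a')^2}{c\sigma^2},\qquad Q(t_\sigma)=\frac{a'(\sigma-b')^2}{c\sigma^2}.$$
Keep $W$ fixed, and increase $\sigma$ from its value on $J$ to $b/\epsilon$. These equations define a point $t_\sigma$ and an exponential function $g_\sigma$ satisfying (8) on $(t_\sigma,\infty)$. Put
$$m=\int_{t_\sigma}^\infty g_\sigma,\qquad y=\beta\rho(t_\sigma)=\frac{\beta a'b'}{\sigma^2}.$$
Since $Q/P\propto e^{ct}$ and $P^\lambda Q^{1-\lambda}\propto g_\sigma^\epsilon$, we have $t_\sigma\to\infty$, $m\to0$, and
$$\frac{dt_\sigma}{d\sigma}=\frac{\epsilon}{a'b'}+\frac{2\alpha}{(\sigma+a')(\sigma-b')}.$$

By (8), $m=\int_{t_\sigma}^\infty[(1+\beta)g_\sigma-\beta g_\sigma^\alpha W]$, and this integral is stationary under log-affine changes of $g_\sigma$. Hence $dm=-(1-y)g_\sigma(t_\sigma)\,dt_\sigma$. Writing $m_0=\int_Jg$, we obtain
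$$R_J=\frac1{m_0}\int_0^{m_0}\Upsilon(y)\,dm.$$
The inequality $a'>\epsilon\sigma$ gives $b'/\sigma\le y$. Therefore
$$-\frac{d\log m}{d\log\sigma}=(1-y)\sigma^2\frac{dt_\sigma}{d\sigma}\le\frac{1+y}y,\qquad-\frac{d\log y}{d\log\sigma}=\frac a{a'}+\frac b{b'}\ge1+\frac\epsilon y .$$

Thus $\vartheta=(2+\epsilon)y$ decreases, starts at a value at most one by Proposition 3, and satisfies
$$\frac{d\log m}{d\log\vartheta}\le\frac{1+y}{y+\epsilon}\le1+\frac2\vartheta.$$
It follows that $\vartheta\le0.8$ on a fraction at least $0.8^{3.5}>0.45$ of $[0,m_0]$. Also,
$$\frac{d\log\Upsilon(y)}{d\vartheta}=\frac{(1+\epsilon)\vartheta}{(2+\epsilon-\vartheta)(2+\epsilon+\epsilon\vartheta)}\le\frac{\vartheta}{2(2-\vartheta)},$$
so $\Upsilon(y)\le e^{-\vartheta/2}/(1-\vartheta/2)$. Consequently,
$$R_J\le0.55(1.214)+0.45(1.118)<1.18<\sqrt{\pi e/6}<e^{\Delta_r^*}.$$

### B. Bounded pieces: the variance

Now let $L<\infty$. Expectations refer to the normalized weight $e^{-\sigma t}$ on $[0,L]$. Its mean is $\bar t$, and its end values $g_0,g_1$ satisfy $g_0-g_1=\sigma$. We have
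$$3\operatorname{Var}(t)\le\bar t(L-\bar t). \tag{12}$$
To see this, rescale to the weight $e^{xt}$ on $[-1,1]$ with $x>0$. Its mean is $\mu=\coth x-1/x$, its variance is $\mu'$, and $1-\mu^2=\mu'+2\mu/x$. The function $\mu/x=\sum_{k\geq1}2/(x^2+k^2\pi^2)$ is decreasing, so $\mu'\le\mu/x$.

Write $\rho_0=\rho(0)$, $\rho_1=\rho(L)$, and $\varrho=\rho_1/\rho_0$. The kernel of projection onto affine functions is
$$K(t,u)=1+\frac{(t-\bar t)(u-\bar t)}{\operatorname{Var}(t)}.$$
By (12), $k:=-K(0,L)\ge2$, and $K(L,L)\ge4$ if $\sigma\ge0$.

**Lemma 10.** *We have $\mathbb E\rho^2\le\rho_0\rho_1/4$. If $\varrho^2\ge e^{\sigma L}$, there is also a number $s\le b'$ such that*
$$s\ge\frac\sigma2+2\Big(g_1\varrho-\frac{g_0}\varrho\Big),\qquad\frac{\rho'(L)}{\rho_1}\ge s+K(L,L)g_1+\frac{2g_0}\varrho. \tag{13}$$

*Proof.* Let $\zeta_s$ satisfy $\zeta_s''=e^{st}$ and be orthogonal to $1,t$. Its end values are positive. The function $\rho$ is a positive combination of $\zeta_{-a'}$ and $\zeta_{b'}$. By continuity, for some $s\in[-a',b']$ a positive multiple $\zeta$ of $\zeta_s$ has the same end values as $\rho$.

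The difference $\zeta-\rho$ vanishes at both ends and has at least two interior sign changes. Since $e^{-st}(\zeta-\rho)''$ is strictly concave, the pattern of $\zeta-\rho$ is $(+,-,+)$. Testing against the convex function $\zeta+\rho$ gives $\mathbb E\rho^2\le\mathbb E\zeta^2$. The pattern also gives $\rho'(L)\ge\zeta'(L)$. It therefore suffices to treat $\zeta$.

The function $\zeta'-s\zeta$ is affine, so it is the projection of $\zeta'$. Integration by parts gives
$$\zeta'(L)=s\rho_1+K(L,L)g_1\rho_1+kg_0\rho_0,\qquad(2s-\sigma)\mathbb E\zeta^2=g_1\rho_1^2-g_0\rho_0^2. \tag{14}$$

Now vary $L$ with $s,\sigma$ fixed, and regard $\varrho=\zeta_s(L)/\zeta_s(0)$ as a function of $L$. Differentiating the orthogonality relations gives $\partial_L\zeta_s(t)=-g_1\zeta_s(L)K(t,L)$. Put
$$y=\log\varrho-\frac{\sigma L}2,\qquad s_0=s-\frac\sigma2,\qquad\gamma=\sqrt{g_0g_1}=\frac{\sigma}{2\sinh(\sigma L/2)},$$
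with $\gamma=1/L$ if $\sigma=0$. Then (14) yields
$$y'=s_0-2k\gamma\sinh y,\qquad y(0+)=0,\qquad s_0\,\mathbb E\zeta^2=\rho_0\rho_1\gamma\sinh y.$$

For $s_0\geq0$ we claim that $0\le4\gamma\sinh y\le s_0$. Since $k\ge2$ and $\gamma$ decreases in $L$, a violation of either inequality would persist as $L$ decreases, with $|y|$ increasing. This contradicts $y(0+)=0$. The case $s_0\le0$ is symmetric.

The variance bound follows, by continuity when $s_0=0$. Finally, $y\ge0$ implies $s_0\ge0$, because $\mathbb E\zeta^2>0$. The claim and (14) then give (13). ∎

By Proposition 3 and Lemma 10, $\operatorname{Var}(Z)\le\epsilon^2/(8+4\epsilon)$. Let $U$ be uniform on $[0,1]$, and choose $y$ so that $Z_*=(1+\epsilon y)U^{\epsilon y}$ has the same variance as $Z$. Both have mean one. Since $\operatorname{Var}(Z_*)=\epsilon^2y^2/(1+2\epsilon y)$,
$$y\le\tau:=\frac1{\sqrt{\epsilon^2+4\epsilon+8}-\epsilon}<\frac12.$$

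The function $\log Z$ is convex in $t$, so its distribution function is log-concave by Prékopa's theorem. The distribution function of $\log Z_*$ is log-affine until it reaches one. Hence $F_Z-F_{Z_*}$ has pattern $(-,+,-)$, and it is orthogonal to $1,z$. Testing against the convex function $z^{-\beta-1}$ gives
$$\frac{\int_Jw}{\int_Jg}=\mathbb EZ^{-\beta}\le\mathbb EZ_*^{-\beta}=\Upsilon(y)\le\Upsilon(\tau). \tag{15}$$

### C. Bounded pieces: the tail

Suppose that $L$ is the end of $I$. Then $\rho_1=\epsilon$ and $\varrho\ge\alpha+1>2$.

We first show that $\sigma>0$. Otherwise, the neighboring piece has slope $\sigma_-<0$. Inequality (9) at its right endpoint gives
$$b'_-\,(1-P(0))\ge a'_-\,(P(0)-\rho_0).$$
Since $\rho_0<1$, this forces $P(0)<1$. Thus $1-P$ is positive and concave on $J$, and $(1-P)/t$ is decreasing. By (8), $gQ$ and $g(1-P)$ have the same barycenter $t_*$ on $J$. We have
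$$L-t_*\overset{(a)}\ge L-\frac{\mathbb Et^2}{\bar t}\overset{(b)}\ge\frac23(L-\bar t)\overset{(c)}\ge\frac1{3g_1},$$
where (a) uses the monotonicity of $(1-P)/t$, (b) is (12), and (c) holds because the normalized weight is at most $g_1$. But (13) gives $b'\ge3g_1-\sigma/2\geq 3g_1$. Since $gQ\propto e^{(b'-\sigma)t}$, we get $L-t_*<1/(3g_1)$, a contradiction.

Next, $\xi(L)=\sigma+r\rho'(L)/\rho_1$. If $\varrho^2\ge e^{\sigma L}$, then (13) gives
$$\xi(L)/g_1\ge r(4+2\varrho)\ge2+6r.$$
Otherwise, $e^{\sigma L}>(\alpha+1)^2>4$. Convexity gives $\rho'(L)\ge\rho_1/L$, and so
$$\frac{\xi(L)}{g_1}\ge(e^{\sigma L}-1)\Big(1+\frac r{\sigma L}\Big)\ge\alpha(\alpha+2)+\frac2\alpha\ge5 .$$
Since $w$ is log-concave, $\int_L^\infty w\le w(L)/\xi(L)$, where $w(L)=\alpha^{-\beta}g(L)$. Together with (15), this shows that every bounded piece under consideration satisfies
$$R_J\le\bar R(\epsilon):=\Upsilon(\tau)+\frac{(1+\epsilon)^{-1/\epsilon}}{\min\{5,\ 2+6/(1+\epsilon)\}} .$$

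### D. Comparison with the constant

The number $\tau$ increases with $\epsilon$, so both terms of $\bar R$ do. By Proposition 2, $e^{\Delta_r^*}$ also increases with $\epsilon$. It therefore suffices to compare endpoint values on the following intervals. Values at $0$ and $\infty$ are limits.

| Interval of $\epsilon$ | $\bar R$ at right end, rounded up | $e^{\Delta_r^*}$ at left end, rounded down |
|---|---|---|
| $(0,1/4]$ | 1.191 | 1.193 |
| $[1/4,1/2]$ | 1.220 | 1.253 |
| $[1/2,1]$ | 1.273 | 1.312 |
| $[1,2]$ | 1.393 | 1.421 |
| $[2,4]$ | 1.576 | 1.597 |
| $[4,8]$ | 1.800 | 1.827 |
| $[8,16]$ | 2.018 | 2.068 |
| $[16,48]$ | 2.270 | 2.277 |
| $[48,\infty)$ | 2.500 | 2.506 |

Thus $\bar R(\epsilon)<e^{\Delta_r^*}$ for all $\epsilon>0$, which completes the proof of Proposition 4. ∎

## References

[1] E. Lutwak, D. Yang, and G. Zhang, "Moment-entropy inequalities for a random vector," *IEEE Trans. Inf. Theory*, 2007.

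[2] G. Reeves, "Two-moment inequalities for Rényi entropy and mutual information," arXiv:1702.07302, 2017.

[3] F. Carlson, "Une inégalité," *Ark. Mat. Astr. Fys.*, 1934.

[4] V. I. Levin, "Exact constants in inequalities of the Carlson type," *Dokl. Akad. Nauk SSSR*, 1948.

[5] S. Bobkov and M. Madiman, "The entropy per coordinate of a random vector is highly constrained under convexity conditions," *IEEE Trans. Inf. Theory*, 2011.

[6] A. Marsiglietti and V. Kostina, "A lower bound on the differential entropy of log-concave random vectors with applications," *Entropy*, 2018.

[7] M. Madiman, P. Nayar, and T. Tkocz, "Sharp moment-entropy inequalities and capacity bounds for symmetric log-concave distributions," *IEEE Trans. Inf. Theory*, 2021.

[8] J. Melbourne, P. Nayar, and C. Roberto, "Minimum entropy of a log-concave variable with fixed variance," arXiv:2309.01840.

[9] M. Białobrzeski and P. Nayar, "Rényi entropy and variance comparison for symmetric log-concave random variables," arXiv:2108.10100.

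[10] OpenAI, "A sharp entropy bound and the simplex inequality for isotropic constants," preprint, github.com/openai/math, 2026.

[11] O. Rioul, "Variations on a theme by Massey," arXiv:2102.04200.

[12] S. Karlin and W. J. Studden, *Tchebycheff Systems*. Interscience, 1966.

[13] L. Dümbgen, R. Samworth, and D. Schuhmacher, "Approximation by log-concave distributions, with applications to regression," *Ann. Statist.*, 2011.

[14] A. Ambrosetti and P. H. Rabinowitz, "Dual variational methods in critical point theory and applications," *J. Funct. Anal.*, 1973.
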